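# Quickest Flows Are Equilibria in Single-Source Single-Sink Routing without Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic routing model of Anshelevich and Ukkusuri, the flow that enters a link at one instant moves more slowly the larger it is. A planner can gain by staggering the flow, but under strict FIFO selfish flow never staggers. We ask what happens under their no-passing rule, where flow may catch up with the flow ahead but may not overtake it.

We consider one source, one sink, one release time, and continuous, strictly increasing latencies. Routes may repeat nodes, and cycles have positive free-flow time. We show that a flow minimizes the makespan if and only if it is a strong Nash equilibrium. Such a flow need not exist. It does exist, and is unique, for almost all free-flow times in an acyclic network, and for a dense set of latencies in any network. On these instances the price of stability for makespan is 1.

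In contrast, on an acyclic graph with polynomial latencies of degree at most $p$ and nonnegative coefficients, the price of anarchy is exactly $N^p$. Here $N$, assumed to be at least 2, is the largest number of paths from the source to a node other than the sink. For acyclic graphs and such latencies of fixed degree, the optimal makespan is #P-hard to compute but has a fully polynomial approximation scheme.

## 1 Introduction

When flow takes time to cross a network, two groups can use the same link without meeting. A planner can exploit this by sending groups along routes of different lengths, so that they reach a bottleneck one after another. This paper asks whether selfish players can do the same.

Anshelevich and Ukkusuri [1] showed that, with one source, one sink and FIFO (first-in first-out) links, the static Wardrop equilibrium is also a dynamic equilibrium. In it, all flow through a node passes that node at a single instant. Under *strict* FIFO this is the only equilibrium, and it can be $\Omega(n)$ times worse than a staggered flow on $n$ nodes. Their discussion concludes that the price of stability is large as well.

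Their example of non-uniqueness suggests a different possibility. One unit of flow crosses two parallel links with latencies $x$ and $2x$, and then a link with latency $x$. The static split $(2/3,1/3)$ arrives at time $5/3$. Under the split $(3/5,2/5)$, the groups reach the middle node at times $3/5$ and $4/5$, and both reach the sink at time $6/5$.

The example is given in [1] for delays that violate FIFO, yet nobody in it is overtaken. The smaller group catches up with the larger one exactly at the sink. This is allowed by the first concrete FIFO model of [1, Section 3.1], which we call the *no-passing* model. Moreover, no flow finishes before time $6/5$.

We show that this is a general phenomenon. In single-source single-sink no-passing networks with strictly increasing latencies, every quickest flow is an equilibrium, even against coalitions. It may consist of exponentially many groups. On each link the larger groups travel ahead of the smaller ones, and all of them meet at the sink.

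**Background and Related Work** The closest work is [1]. We know of no later study of its equilibria under non-strict FIFO, and of no upper bound on its price of anarchy for flow-dependent delays.

*Static Selfish Flows:* Static equilibria can be inefficient [15, 16], and minimizing the maximum latency is NP-hard even for affine latencies [4]. Networks with linearly independent routes, also called extension-parallel networks, are an exception. On these, Milchtaich [14] proved weak Pareto efficiency of nonatomic equilibria. For atomic players, Holzman and Law-Yone [9] proved that equilibria are strong, and Epstein, Feldman and Mansour [6] proved that they minimize the maximum cost. Our Lemma 3.4 is the comparison argument behind such results, applied to a tree. What is new here is that the equilibrium of the tree of walks of an *arbitrary* network can be run on the network itself without overtaking.

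*Equilibria over Time:* In the queueing model of Koch and Skutella [11], equilibria can be slower than the optimum by a factor approaching $e/(e-1)$. Matching upper bounds hold if capacities or the inflow may be reduced [2, 3]. The same lower bound holds for the price of stability of FIFO packet routing [17]. A price of stability of 1 is known for flow-independent delays [1, Theorem 5.1] and for symmetric packet routing with priorities [8]. Both of these models have fixed transit times.

*Flow-Dependent Transit Times:* Hall, Langkau and Skutella [7] study quickest flows when transit time depends on the inflow *rate*, without selfish players. Our approximation scheme uses the rounding method of [13, 18] for approximate counting.

## 2 Model and Our Results

We are given a finite directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, possibly parallel, and distinct nodes $s$ and $t$. No edge leaves $t$, and every node lies on an $s$–$t$ walk. A mass $M>0$ of nonatomic players leaves $s$ at time 0.

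Each edge has a latency $g_e:[0,\infty)\to[0,\infty)$ that is continuous, strictly increasing and unbounded. Unboundedness is no restriction, since only values on $[0,M]$ affect the game. The *free-flow time* of $e$ is $b_e=g_e(0)$, and $b(W)$ is its sum along a walk $W$. We assume that every cycle has positive free-flow time. Let $\beta_v$ be the free-flow distance from $v$ to $t$.

A *prefix* is a walk starting at $s$, possibly empty. It is a *route* if it ends at $t$, and is *inner* otherwise. Routes may repeat nodes, as in [1, Section 6]. A *flow* $f$ distributes the mass $M$ over finitely many routes. We write $f(P)$ for the mass whose route begins with $P$, and call $P$ *used* if $f(P)>0$.

**The No-Passing Rule** A *platoon* consists of all the flow that enters an edge at one instant. If platoons of masses $x_j$ enter $e$ at times $\theta_j$, then a player who enters at time $\theta$ leaves at time

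$$\max\Big(\{\theta+b_e\}\cup\{\theta_j+g_e(x_j):\theta_j\le\theta\}\Big).\tag{1}$$

Nobody waits at nodes. Every platoon takes positive time to cross an edge, so (1) determines all times in chronological order. Let $A_f(P)$ be the time at which a player following $P$, used or not, reaches its end.

The *makespan* $T(f)$ is the largest $A_f(R)$ over used routes, and the *total delay* is $C(f)=\sum_R f(R)A_f(R)$. A flow is *quickest* if it minimizes $T$.

A flow is an *$\varepsilon$-equilibrium* if $A_f(R)\ge T(f)-\varepsilon$ for every route $R$, and an *equilibrium* if this holds with $\varepsilon=0$. An equilibrium is *strong* if no positive mass of players can change routes so that all of them arrive strictly earlier. Prices of anarchy and stability are measured against the infimum of the objective over all flows.

**Quickest Flows** In Section 3 we prove that the quickest flows are exactly the strong equilibria, and that nearly quickest flows are nearly equilibria. The infimum of the makespan is not always attained. In Section 4 we show that it is attained for almost all free-flow times in acyclic graphs, and for a dense set of latencies in all graphs.

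**Bad Equilibria** In Section 5 we find the exact price of anarchy for polynomial latencies with nonnegative coefficients, on every acyclic graph in which two paths from $s$ merge before $t$. The upper bound holds for all the history-dependent delay rules of [1].

**Computation** In Section 6 we give hardness and approximation results for the optimal makespan in acyclic graphs.

## 3 Quickest Flows and Strong Equilibria

Below we construct a time $T^*$ and a flow $f^*$, and define when an instance is *tie-free*. Our main result is the following.

**Theorem 3.1** *In every instance, $\inf_f T(f)=T^*$. For a flow $f$, the following are equivalent:*

1. *$f$ is quickest;*
2. *$f$ is a strong equilibrium;*
3. *$f=f^*$ and the instance is tie-free.*

*Moreover, for every instance and every $\varepsilon>0$ there is a $\delta>0$ such that every flow with $T(f)\le T^*+\delta$ is an $\varepsilon$-equilibrium.*

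### 3.1 Solo Times

The *solo time* of a prefix $P=e_1\cdots e_k$ is

$$S_f(P)=\sum_{i=1}^k g_{e_i}\big(f(e_1\cdots e_i)\big).$$

It is the travel time of a player who is slowed only by those who have accompanied her from the source.

Two distinct used inner prefixes that end at the same node are *rivals*. A flow is *orderly* if, for all rivals $P,Q$, the difference $S_f(P)-S_f(Q)$ is nonzero, and $S_f(Pe)-S_f(Qe)$ has the same sign whenever $Pe,Qe$ are rivals too.

**Lemma 3.2** *For every flow and prefix, $A_f(P)\ge S_f(P)$. If $f$ is orderly, then $T(f)$ is the largest solo time of a used route.*

PROOF: All players with prefix $Pe$ enter $e$ together. So (1) gives

$$A_f(Pe)\ge A_f(P)+g_e(f(Pe)),\tag{2}$$

which proves the first claim.

Let $f$ be orderly, and consider the timetable that gives each used inner prefix its solo time. Rivals have different times, so each platoon on $e$ consists of a single prefix $P_je$. Thus $\theta_j=S_f(P_j)$ and $\theta_j+g_e(x_j)=S_f(P_je)$.

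If $e$ does not enter $t$, the numbers $S_f(P_je)$ increase with $\theta_j$, so (1) lets platoon $j$ out at time $S_f(P_je)$. The timetable therefore obeys (1) and is the true one. If $e$ enters $t$, its last exit time is $\max_j S_f(P_je)$. ■

### 3.2 The Staggered Flow

A *ramp from $\beta$* is a continuous function on $\mathbb R$ that vanishes on $(-\infty,\beta]$ and then increases strictly to infinity. Its *inverse* is the inverse of its restriction to $[\beta,\infty)$.

For $v\ne t$ we will define a ramp $X_v$. The value $X_v(r)$ is the largest mass that can go from $v$ to $t$ within solo time $r$. Given such functions, define $Y_e$ for an edge $e=(v,w)$ as follows. If $w=t$, then $Y_e$ is the ramp with inverse $g_e$. Otherwise $Y_e(r)$ is the unique $y\ge0$ with

$$y=X_w(r-g_e(y)).\tag{3}$$

If $X_w$ is a ramp with inverse $L_w$, then $Y_e$ is the ramp with inverse $g_e+L_w$. Increasing $X_w$ pointwise can only increase $Y_e$.

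**Lemma 3.3** *There is a unique family of ramps $X_v$ from $\beta_v$, for $v\neq t$, such that*

$$X_v(r)=\sum_{e=(v,w)}Y_e(r)\qquad\text{for all } r.\tag{4}$$

PROOF: Start with $X^0\equiv0$, and obtain $X^{j+1}$ by using $X^j$ on the right of (4). The iterates are nondecreasing in $j$. If no $v$–$t$ walk has at most $j$ edges, then $X_v^j=0$. Otherwise $X^j_v$ is a ramp from the least free-flow time of such a walk.

Suppose every $v$–$t$ walk of free-flow time less than $r$ has at most $k$ edges. We claim that $X_v^j(r)$ is the same for all $j\ge k$, and agrees with any solution of (4). If $k=0$, then $r\le\beta_v$ and all these values are zero. If $k>0$, then $Y_e(r)$ depends on $X_w$ only at arguments at most $r-b_e$, where the claim holds with $k-1$.

Cycles have positive free-flow time, so every $r$ admits such a $k$. The iterates therefore stabilize on each half-line $(-\infty,r]$, and their limit is the unique solution. ■

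Put $\varphi_e(r)=r-g_e(Y_e(r))$. This is the time that remains after mass $Y_e(r)$ has crossed $e$. For $e=(v,w)$ with $w\ne t$, equation (3) says that $Y_e(r)=X_w(\varphi_e(r))$. Hence

$$\varphi_e=(\mathrm{id}+D_e)^{-1},\qquad\text{where } D_e=g_e\circ X_w.\tag{5}$$

The function $D_e$ is continuous and nondecreasing. So **$\varphi_e$ is a strictly increasing, 1-Lipschitz bijection of $\mathbb R$.** This is what rules out overtaking. A group with more time remaining is larger and slower, but it still has more time remaining at the next node.

Write $\varphi_W$ for the result of applying these maps in order along a walk $W$. Unrolling (4) gives

$$X_v(r)=\sum_{We}Y_e(\varphi_W(r)),\tag{6}$$

where the sum is over $v$–$t$ walks $We$ with last edge $e$. Only finitely many terms are nonzero, since $\varphi_W(r)\le r-b(W)$.

Now define

$$T^*=L_s(M),\qquad r(P)=\varphi_P(T^*),\qquad f^*(\emptyset)=M,\qquad f^*(Pe)=Y_e(r(P)).$$

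An inner prefix ending at $v$ has $f^*(P)=X_v(r(P))$, so (4) expresses conservation of mass. Only finitely many prefixes are used, since these have $b(P)<T^*$. Thus $f^*$ is a flow, and $S_{f^*}(P)=T^*-r(P)$.

A route $R=Pe$ is used exactly when $r(P)>b_e$, and then $r(R)=0$. Otherwise $r(R)\le0$. Therefore

$$S_{f^*}(R)\ge T^*\text{ for every route, with equality for used routes.}\tag{7}$$

In other words, $f^*$ is the static equilibrium of the tree of prefixes.

Rivals $P,Q$ of $f^*$ are *tied* if $r(P)=r(Q)$, or equivalently $f^*(P)=f^*(Q)$. The instance is *tie-free* if no rivals are tied. Since $r$ strictly decreases along a used prefix, neither member of a tied pair extends the other. By (5), $f^*$ is orderly in a tie-free instance.

**Lemma 3.4** *For every flow $f\ne f^*$ there is a route $R$ with $f(R)>f^*(R)$ and $S_f(R)>T^*$.*

PROOF: Consider the least length of a prefix on which the two flows differ. By conservation, some prefix of this length has $f>f^*$. Again by conservation, it can be extended one edge at a time while keeping $f>f^*$. This ends in a route $R$, because $f$ has finite support.

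Every prefix of $R$ has $f\ge f^*$, and the inequality is strict for $R$ itself. So $S_f(R)>S_{f^*}(R)\ge T^*$. ■

**Lemma 3.5** *In every instance there are orderly flows, with the same support as $f^*$, arbitrarily close to $f^*$.*

PROOF: We modify $f^*$ in finitely many steps. Each step is arbitrarily small, and in particular small enough to preserve the sign of every nonzero difference between solo times of rivals. By (5), untied rivals then satisfy the definition of an orderly flow throughout.

Process the used inner prefixes $Z$ in order of nondecreasing length. Let $Ze_1,\dots,Ze_k$ be the used one-edge extensions of $Z$. For $i=1,\dots,k-1$ in turn, perform this step:

- multiply the mass of all routes extending $Ze_i$ by a factor slightly above 1;
- multiply the mass of all routes extending $Ze_{i+1},\dots,Ze_k$ by the common factor below 1 that preserves $f(Z)$.

Just before this step, $f$ is one constant multiple of $f^*$ on all extensions of $Ze_i,\dots,Ze_k$, since every earlier step scaled them alike.

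Let $P,Q$ be tied, where $P$ extends $Ze_i$ and $Q$ extends $Ze_j$ with $j>i$. Every tied pair has this form at exactly one step. Since $r(P)=r(Q)$, we have $f^*(PW)=f^*(QW)$ for every continuation $W$. So, before the step, the differences $S_f(PW)-S_f(QW)$ have a common value $\Delta$ for all $W$ with $PW$ used, including the empty walk.

If $\Delta\ne0$, all these differences between rivals keep its sign. If $\Delta=0$, the step strictly increases every $S_f(PW)$ and strictly decreases every $S_f(QW)$, so the differences all become positive. Later steps preserve these signs, and the final flow is orderly. ■

### 3.3 Proof of the Main Theorem

PROOF OF THEOREM 3.1: By Lemmas 3.2 and 3.4 and by (7), we have $T(f)\ge T^*$ for every flow, with strict inequality unless $f=f^*$. Solo times are continuous in the flow, so Lemmas 3.2 and 3.5 give $\inf_f T(f)=T^*$.

*(3) implies (2).* The flow $f^*$ is orderly, so $T(f^*)=T^*$. Every route takes at least $T^*$ by (7), so $f^*$ is an equilibrium. Suppose a coalition changes the flow to $f'$. If $f'=f^*$, nobody gains. Otherwise the route given by Lemma 3.4 has gained mass. It therefore carries members of the coalition, and they arrive after $T^*$.

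*(2) implies (1).* In an equilibrium every player arrives at time $T(f)$. If $T(f)>T^*$, all players can move together to a flow with smaller makespan.

*(1) implies (3).* We already know that $f=f^*$ and $T(f^*)=T^*$. By (7), inequality (2) is then tight along every used route. Suppose $P,Q$ are tied. They reach their common end at the same time, and some edge $e$ has $f^*(Pe)=f^*(Qe)=y>0$. The platoon entering $e$ has mass at least $2y$. This makes (2) strict, a contradiction.

For the last statement, let $f_i$ be any flows with $T(f_i)\to T^*$. They are eventually supported on the finite set $\mathcal R$ of routes with $b(R)\le T^*+1$. Every used route of a limit point has solo time at most $T^*$, so $f_i\to f^*$ by Lemma 3.4. Hence $\min_{R\in\mathcal R}S_{f_i}(R)\to T^*$ by (7). Routes outside $\mathcal R$ take more than $T^*+1$. Thus $f_i$ is eventually an $\varepsilon$-equilibrium. ■

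The staggered flow is also good for total delay.

**Corollary 3.6** *In a tie-free instance, the price of stability for makespan is 1. For total delay it is at most $4/3$ if the latencies are affine, and it is 1 if $g_e(x)=c_ex^p$ for a common $p$.*

PROOF: The first claim is part of Theorem 3.1. For the others, take any flow $f$. Form the finite tree of prefixes used by $f$ or $f^*$, and merge its leaves into one sink. In this static network $f^*$ is an equilibrium of cost $MT^*$, and $f$ has cost $\sum_R f(R)S_f(R)\le C(f)$.

With affine latencies, a static equilibrium costs at most $4/3$ times any flow [16]. With monomials of a common degree it is optimal, because the potential that it minimizes is the total cost divided by $p+1$. ■

## 4 Existence of Quickest Flows

By Theorem 3.1, a quickest flow exists exactly when the instance is tie-free. We now show that ties are exceptional. No smoothness of the latencies is needed.

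**Theorem 4.1** *Let $G$ be acyclic. Fix $M$ and the functions $g_e-g_e(0)$. Then the instance is tie-free for every vector $b\in[0,\infty)^E$ outside a closed set of Lebesgue measure zero.*

PROOF: Raise one coordinate $b_e$ by $\delta>0$, and mark the new quantities with hats. Nothing changes at nodes from which $e$ cannot be reached. In particular, $\hat Y_e(r)=Y_e(r-\delta)$ and $\hat\varphi_e(r)=\varphi_e(r-\delta)$. Induction in reverse topological order, using (3) and (4), gives

$$X_v(r-\delta)\le\hat X_v(r)\le X_v(r)\qquad\text{for all }v\ne t.$$

Hence $T^*\le\hat T^*\le T^*+\delta$. For an edge $a\ne e$ that does not enter $t$, equation (5) gives $\varphi_a(r)\le\hat\varphi_a(r)$ and $\hat\varphi_a(r+\delta)\le\varphi_a(r)+\delta$. So every inner prefix $Z$ that avoids $e$ satisfies

$$\hat r(Z)=r(Z)+\sigma\quad\text{for some }\sigma\in[0,\delta].\tag{8}$$

For an inner prefix $ZeW$, we then have

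$$\hat r(ZeW)=\varphi_{eW}\big(r(Z)+\sigma-\delta\big).\tag{9}$$

These two formulas show that, for every inner prefix $P$, the value $r(P)$ is 1-Lipschitz in each coordinate of $b$.

Now fix distinct inner prefixes $P,Q$ with the same end. The set of $b$ for which $r(P)=r(Q)$ is closed. By acyclicity we can write $P=ZeW$ and $Q=Ze'W'$ with $e\ne e'$, and $e$ cannot be reached from the head of $e'$.

Start at a point of the set and raise $b_e$ by $\delta$. By (9), $\hat r(P)\le r(P)$, with equality only if $\sigma=\delta$. On the other hand,

$$\hat r(Q)=\varphi_{e'W'}\big(r(Z)+\sigma\big)\ge r(Q),$$

with equality only if $\sigma=0$. Therefore $\hat r(P)<\hat r(Q)$.

The set thus meets each line in direction $b_e$ at most once, and it is null by Fubini's theorem. There are finitely many pairs $P,Q$. ■

**Linear Latencies** The latencies written out in [1, Section 3.1] are $g_e(x)=c_ex$. For these, the staggered flow has a closed form.

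**Proposition 4.2** *Let $G$ be acyclic and $g_e(x)=c_ex$. Define $\rho_t=0$ and*

$$\frac1{\rho_v}=\sum_{e=(v,w)}\frac1{c_e+\rho_w}.$$

*Then $T^*=\rho_sM$. In $f^*$, every group at $v$ sends the fraction $\rho_v/(c_e+\rho_w)$ of its mass along $e=(v,w)$. The instance is tie-free for almost every $c\in(0,\infty)^E$.*

PROOF: The ramps $X_v(r)=\max(r,0)/\rho_v$ solve (4), which gives the formulas. Suppose rivals $P,Q$ part along $e=(u,w)$ and $e'=(u,w')$. Then $f^*(P)/f^*(Q)$ equals $(c_{e'}+\rho_{w'})/(c_e+\rho_w)$ times a factor independent of $c_e$. With the other coefficients fixed, it equals 1 for at most one value of $c_e$. ■

**Networks with Cycles** A route may now use an edge several times, so we need a more local perturbation.

**Theorem 4.3** *For every instance and every $\varepsilon>0$, there is a tie-free instance with the same graph, demand and free-flow times, whose latencies are within $\varepsilon$ of the original ones on $[0,M]$.*

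PROOF: Changing the demand to $M'$ is equivalent to replacing each $g_e(x)$ by $g_e(xM'/M)$. So we may perturb the demand as well as the latencies.

We first show that the functions $D_e$ in (5) can be perturbed independently. For each $e=(v,w)$ with $w\ne t$, choose $\hat D_e$ so that $\hat D_e-b_e$ is a ramp from $\beta_w$. Put $\hat\varphi_e=(\mathrm{id}+\hat D_e)^{-1}$. Keep the latencies of edges into $t$, and define $\hat X_v$ by (6) with $\hat\varphi$ in place of $\varphi$.

The term of a walk $We$ is a ramp from a point at least $b(We)$, with equality for a shortest walk. So $\hat X_v$ is a ramp from $\beta_v$. Call its inverse $\hat L_v$, and set $\hat g_e=\hat D_e\circ\hat L_w$. This is an admissible latency, with $\hat g_e(0)=b_e$ and $\hat g_e\circ\hat X_w=\hat D_e$.

It follows that $y=\hat X_w(\hat\varphi_e(r))$ solves (3) for the new data. So $\hat X$ solves (4), and the $\hat\varphi_e$ are the maps of the new instance. As $\hat D\to D$ uniformly, the functions $\hat\varphi$, $\hat X$, $\hat L$ and $\hat g$ converge pointwise to the original ones. By monotonicity and continuity, the convergence is uniform on compact sets.

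Choose $T$ near $T^*$ so that $\varphi_P(T)\ne\beta_v$ for every inner prefix $P$ with end $v$. This excludes only countably many values. From now on take the demand to be $\hat X_s(T)$, so that the optimal time remains $T$.

An inner prefix is used exactly when $r(P)>\beta_v$, and only the finitely many prefixes with $b(P)\le T$ can be used. So sufficiently small changes in $D$ preserve the set of used inner prefixes and create no new ties.

If a tie exists, take a tied pair $Pe,Qe'$ of least total length. Then $e\ne e'$, because $\varphi_e$ is injective. Let $w$ be their end and $z=r(Pe)=r(Qe')$. We have

$$\beta_w<z<\min\{r(P),r(Q)\}.$$

Change the current $D_e$ slightly, only inside this open interval, so that it stays continuous and strictly increasing there and its value at $z$ changes.

Every initial segment of $P$ or $Q$ has remaining time at least $\min\{r(P),r(Q)\}$. By (5), these remaining times do not change. Neither does $r(Qe')$, but $r(Pe)$ does. The number of ties has fallen, and finitely many such steps remove them all. ■

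## 5 The Price of Anarchy and Examples

For an acyclic graph $G$, let $N$ be the largest number of paths from $s$ to a single node other than $t$. The price of anarchy depends on the graph only through $N$.

**Theorem 5.1** *Let $G$ be acyclic with $N\ge2$, and let $p\ge1$. Over polynomial latencies of degree at most $p$ with nonnegative coefficients, the supremum of the price of anarchy on $G$ is exactly $N^p$, for both makespan and total delay. Two equilibria of one instance can differ by a factor arbitrarily close to $N^p$.*

*The upper bound holds for every history-dependent delay rule with $d_e(x,H)\ge d_e(x,\emptyset)=g_e(x)$, whether or not it obeys FIFO.*

Here, as in [1], $d_e(x,H)$ is the delay of a platoon of mass $x$ on an edge with history $H$. On $n\ge4$ nodes without parallel edges, the largest possible $N$ is $2^{n-3}$. The worst price of anarchy on such graphs is therefore exactly $2^{p(n-3)}$.

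PROOF: For the upper bound we adapt the variational argument for static flows [5, 15], applying it to the earliest platoons only.

Let $f$ be an equilibrium with arrival time $T$. Let $\ell_v$ be the least $A_f(P)$ over all prefixes ending at $v$, so that $\ell_s=0$ and $\ell_t=T$. For $e=(v,w)$, let $y_e\ge0$ be the mass entering $e$ at time $\ell_v$. Nothing enters $e$ earlier, so the delay at that instant is $g_e(y_e)$. Hence

$$\ell_w-\ell_v\le g_e(y_e)\qquad\text{and}\qquad\sum_e y_eg_e(y_e)\le C(f)=MT.$$

Let $f'$ be any flow, and let $F_e$ be the total mass it sends over $e$. The first inequality gives $MT\le\sum_eF_eg_e(y_e)$. The mass $F_e$ is divided among at most $N$ prefixes. By (2), which holds for these rules too, and by convexity of $xg_e(x)$,

$$C(f')\ge\sum_{Pe}f'(Pe)\,g_e(f'(Pe))\ge\sum_eF_e\,g_e(F_e/N).$$

Since $N\ge2$, the sequence $N^j/(j+1)$ is nondecreasing. So for $0\le j\le p$ and $F,y\ge0$, the AM–GM inequality gives

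$$Fy^j\le\frac{F^{j+1}}{j+1}+\frac{j\,y^{j+1}}{j+1}\le\frac{N^p}{p+1}\,F\Big(\frac FN\Big)^j+\frac p{p+1}\,y^{j+1}.$$

Summing over all monomials of all latencies, we get

$$MT\le\frac{N^p}{p+1}\,C(f')+\frac p{p+1}\,MT.$$

Thus $C(f)=MT\le N^pC(f')\le N^pM\,T(f')$, which proves both upper bounds.

For the lower bound, note that the number of paths from $s$ never decreases along an edge. So some edge $e=(v,t)$ has $N$ paths from $s$ to its tail. Give $e$ the latency $x^p$, give the other edges into $t$ the latency $1+x$, and give all remaining edges the latency $\eta x$. Let $M=1$.

The static equilibrium has latency at least 1. Under FIFO it is a dynamic equilibrium with the same arrival time [1, Theorem 3.1 and its proof].

Now divide the flow equally among the $N$ routes through $e$. Their solo times are at most $N^{-p}+n\eta$. So $T^*\le N^{-p}+n\eta$ by Lemma 3.4 and (7). By Theorem 3.1, the infimum of either objective is at most this value. Letting $\eta\to0$ gives the lower bound.

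Finally, by Theorem 4.1 an arbitrarily small increase of the free-flow times makes this instance tie-free. Then $f^*$ is an equilibrium as well. ■

**An Example with No Quickest Flow** The exceptional instances in Section 4 do occur. Take $M=1$ and two parallel links with latency $\eta x$, followed by a link with latency $x^p$.

If the split is uneven, the less loaded route reaches the middle node first and crosses the last link faster. So the even split is the only equilibrium. Its two halves merge, and they arrive at time $1+\eta/2$. However, $T^*=2^{-p}+\eta/2$, and slightly uneven splits approach this value. The price of stability therefore tends to $2^p$ as $\eta\to0$, although arbitrarily small perturbations make it 1.

## 6 Computing the Optimal Makespan

Proposition 4.2 computes $T^*$ with $O(m)$ arithmetic operations. With nonzero free-flow times the problem becomes a counting problem.

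**Theorem 6.1** *On acyclic graphs, computing $T^*$ is #P-hard for affine latencies. For polynomial latencies of fixed degree $p$ with nonnegative rational coefficients, and rational $M$, the value $T^*$ has a fully polynomial approximation scheme.*

PROOF: Given positive integers $a_1,\dots,a_k,B$, it is #P-hard to count the sets $I$ with $a(I)=\sum_{i\in I}a_i\le B$ (see [10, 12]). Put $k$ pairs of parallel links in series, the $i$th with latencies $\eta x$ and $a_i+\eta x$. End with a link of latency $x$.

Let $r\le B+1$. By (6), $X_s(r)\le U:=2^k(B+1)$. So the walk $W$ across the pairs that corresponds to $I$ satisfies

$$r-a(I)-k\eta U\le\varphi_W(r)\le r-a(I).$$

Take $\eta=1/(8k2^kU)$. Then $X_s(r)$ is within $1/8$ of $\sum_I\max\{r-a(I),0\}$. Hence $X_s(B+1)-X_s(B)$ is within $1/4$ of the required count. An oracle for $T^*=L_s(M)$ finds both values to within $1/16$ by binary search on $M$. This proves hardness.

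For the approximation scheme, let $0<\varepsilon\le1$ and $\delta=\varepsilon/(4n)$. Consider the numbers $M(1+\delta)^j$ for integers $j$. Let $\mu$ be the largest of them that is at most $\varepsilon M/2^{m+1}$, and let $\Gamma$ consist of those in $[\mu,2M]$. Put $\tilde L_t=0$. In reverse topological order, define

$$\tilde Y_e(r)=\max\big(\{0\}\cup\{y\in\Gamma:g_e(y)+\tilde L_w(y)\le r\}\big)\quad\text{for } e=(v,w),$$

$$\tilde X_v=\sum_{e=(v,w)}\tilde Y_e,\qquad\tilde L_v(y)=\min\{r:\tilde X_v(r)\ge y\}\quad\text{for } y\in\Gamma,$$

where $\min\emptyset=\infty$. These step functions have polynomially many steps. Each step lies at a sum of at most $n$ values $g_e(y)$ with $y\in\Gamma$, so the functions can be computed in polynomial time. By induction $\tilde X_v\le X_v$, and therefore $\tilde L_s(M)\ge T^*$.

Let $h_v$ be the largest number of edges on a $v$–$t$ path. Let $K_v\le2^m$ be the number of nonempty paths starting at $v$, so that $K_v=\sum_{e=(v,w)}(K_w+1)$. We claim that

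$$\tilde X_v(r)\ge(1+\delta)^{-h_v}X_v(r)-K_v\mu\qquad\text{whenever }X_v(r)\le2M.$$

For $e=(v,w)$ put $z=(1+\delta)^{-h_w}Y_e(r)-K_w\mu$. If $z\ge\mu$, round $z$ down to $y\in\Gamma$. Then $\tilde L_w(y)\le\varphi_e(r)$, by induction if $w\ne t$ and because both sides vanish if $w=t$. Also $g_e(y)\le r-\varphi_e(r)$. So $\tilde Y_e(r)\ge y\ge z/(1+\delta)$, which gives

$$\tilde Y_e(r)\ge(1+\delta)^{-h_w-1}Y_e(r)-(K_w+1)\mu.$$

If $z<\mu$, this inequality holds because its right side is negative. Summing over $e$ proves the claim.

At $r=L_s((1+\varepsilon)M)$ the claim gives

$$\tilde X_s(r)\ge(1-\varepsilon/4)(1+\varepsilon)M-\varepsilon M/2\ge M.$$

Therefore

$$T^*\le\tilde L_s(M)\le L_s((1+\varepsilon)M)\le(1+\varepsilon)^pT^*.$$

For the last inequality, scale $f^*$ by $1+\varepsilon$ and apply Lemma 3.4 and (7) with the larger demand. ■

## 7 Conclusion and Extensions

Under strict FIFO, the uniqueness theorem of [1] forces selfish flow to stay together. Under the no-passing rule, the same latencies can admit both an optimal equilibrium and an exponentially slower one. On tie-free instances, reaching the optimal makespan is thus a matter of selecting an equilibrium, and needs no tolls. Adding edges or lowering latencies cannot increase $T^*$, by Lemma 3.4 and (7). So, among tie-free instances, the best equilibrium is free of Braess's paradox.

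The proofs in Sections 3 and 4 use only two facts about exit times. A platoon of mass $x$ needs at least $g_e(x)$ to cross $e$, and it leaves no later than (1). They therefore apply to every rule between these bounds, including the inflow delays $d_e(x,H)=g_e(x)$ of [1].

Two questions remain open. First, we do not know the worst price of stability on instances with ties. For degree $p$ on acyclic graphs, Section 5 gives an example approaching $2^p$ and the upper bound $N^p$. Second, our proof needs the options at a node to be independent of how a player reached it. It does not cover graphs with cycles if routes must be simple paths.

## References

[1] E. Anshelevich and S. Ukkusuri. Equilibria in dynamic selfish routing. *Proc. 2nd SAGT*, 2009.

[2] U. Bhaskar, L. Fleischer, and E. Anshelevich. A Stackelberg strategy for routing flow over time. *Games and Economic Behavior*, 92:232–247, 2015.

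[3] J. Correa, A. Cristi, and T. Oosterwijk. On the price of anarchy for flows over time. *Mathematics of Operations Research*, 47(2), 2022.

[4] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Fast, fair, and efficient flows in networks. *Operations Research*, 55(2):215–225, 2007.

[5] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. Selfish routing in capacitated networks. *Mathematics of Operations Research*, 29(4):961–976, 2004.

[6] A. Epstein, M. Feldman, and Y. Mansour. Efficient graph topologies in network routing games. *Games and Economic Behavior*, 66:115–125, 2009.

[7] A. Hall, K. Langkau, and M. Skutella. An FPTAS for quickest multicommodity flows with inflow-dependent transit times. *Algorithmica*, 47(3):299–321, 2007.

[8] T. Harks, B. Peis, D. Schmand, B. Tauer, and L. Vargas Koch. Competitive packet routing with priority lists. *ACM Transactions on Economics and Computation*, 6(1), 2018.

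[9] R. Holzman and N. Law-Yone. Network structure and strong equilibrium in route selection games. *Mathematical Social Sciences*, 46:193–205, 2003.

[10] M. Dyer. Approximate counting by dynamic programming. *Proc. 35th STOC*, 2003.

[11] R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems*, 49:71–97, 2011.

[12] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, 34(1), 2004.

[13] M. Mihalák, R. Šrámek, and P. Widmayer. Approximately counting approximately-shortest paths in directed acyclic graphs. *Theory of Computing Systems*, 58, 2016.

[14] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 57:321–346, 2006.

[15] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2):341–364, 2003.

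[16] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2):236–259, 2002.

[17] D. Schmand, T. Schürenberg, and M. Strehler. On the price of anarchy in packet routing games with FIFO. arXiv:2502.04811, 2025.

[18] D. Štefankovič, S. Vempala, and E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM Journal on Computing*, 41(2):356–366, 2012.
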